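# The limits of p-value aggregation in high dimensional two-sample testing

Claude

*Autonomous unpublished manuscript*

**Summary.** The two-sample test of Städler and Mukherjee aggregates restricted likelihood ratio p-values over random data splits, and is very conservative in simulations. We determine how much any aggregation rule can gain. We work under the null hypothesis, with screening and regularity assumptions, a slowly diverging effective dimension and a fixed number of splits. For every screening procedure, at least 4/7 of the limiting variance of each split's normal score is Gaussian noise, independent between splits. A non-nested regression example, with different covariate laws in the two groups, shows that 4/7 is best possible. The worst-case asymptotic size of any monotone rule therefore equals its size under a Gaussian copula with correlation 3/7, up to logarithmic factors that depend on the number of splits. Comparing the $k$th smallest p-value with $\alpha$ has worst-case size $\alpha^{7k/(3k+4)+o(1)}$ as $\alpha\to0$.

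*Keywords*: Data splitting; Degenerate U-statistics; Differential regression; Least favourable dependence; Non-nested hypotheses; p-value aggregation

## 1. Introduction

We study the multisplit test of Städler and Mukherjee (2017), henceforth SM, for the hypothesis $H_0:\theta^{(1)}=\theta^{(2)}$ that two groups share a sparse high dimensional parameter. Half of the data select active sets, and the other half yield a p-value from a restricted likelihood ratio. This is repeated over $B$ random splits and the p-values are combined. SM observed that the median p-value gave false positive rates of essentially 0 at the nominal 5% level. They asked whether a better aggregation scheme exists.

Their framework allows any screening procedure, and the dependence between splits changes with that choice. Our aim is to find the worst dependence that screening can produce, in the regime of their asymptotic theory: the selected models are regular and correctly specified, and their effective dimension diverges slowly. The answer has two parts.

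(a) *A bound for all screening procedures.* In the limit the normal scores of the p-values have the form $\sqrt{3/7}\,U_b+\sqrt{4/7}\,\epsilon_b$, where the $\epsilon_b$ are independent standard normal variables, independent of the $U_b$.

(b) *A matching example.* In differential regression there are screening procedures under which any given monotone rule rejects almost as often as under a Gaussian copula with correlation 3/7. They use the negative weights of a non-nested comparison, and covariate laws that differ between groups.

Thus, at small levels and with enough splits, the median p-value remains asymptotically valid when raised to any power below 7/3. No higher power is valid for all screening procedures, however many splits are used.

The constant has a simple origin. Take a degenerate statistic of order $m$ in the full data. Terms with exactly $j$ arguments in the second half carry a share $\binom mj2^{-m}$ of its variance. The likelihood ratio can use the share with $j=2$. Screening observes the share with $j=0$, and can make it large at no cost by choosing between many candidates. The relevant ratio is therefore

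$$\max_{m\ge 1}\frac{\binom m2}{2^m-1}=\frac37,\tag{1}$$

attained at $m=3$. The main work is to show that no screening procedure can do better.

Much has been written on combining splits. Rüger (1978), Meinshausen *et al.* (2009), DiCiccio *et al.* (2020) and Vovk and Wang (2020) gave rules that are valid under arbitrary dependence. Choi and Kim (2023) and Gasparin *et al.* (2025) studied exchangeable p-values. Both settings allow all the p-values to coincide, so neither can give a size of smaller order than $\alpha$ for a quantile. DiCiccio and Romano (2022) and Liu *et al.* (2022) used normal approximations for the aggregate, but joint normality across splits can fail (Kim and Ramdas, 2024). Guo and Shah (2025) calibrated a given procedure by subsampling, assuming that the aggregate has a limit law under the sampling distribution. Our bound is explicit, needs no refitting and allows the model to change with the sample size. We know of no earlier result that identifies the least favourable dependence for tests of this kind.

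Two ideas in our proofs come from elsewhere. The decomposition of a polynomial into asymptotically Gaussian components is due to De and Servedio (2014), and was developed for limit laws by Herry *et al.* (2024). Selecting the best of many candidates on one half and testing it on the other is the example of Cox (1975).

## 2. Methodology

### 2.1. Preliminaries

Each group $r\in\{1,2\}$ has $2n$ independent observations with law $P_r$, following a conditional model $f(y|x;\theta^{(r)})$. The groups are independent, and we list all observations as $Z_1,\dots,Z_{4n}$. Everything may depend on $n$.

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Constants $c,C>0$ may change between lines, and $c_B$ may also depend on $B$.

### 2.2. The test in outline

(a) *Data splitting.* The first half $S$ contains $n$ uniformly chosen indices from each group. Any further randomization, such as cross-validation folds, is counted as part of the split. Let $\mathcal F$ be generated by the split and $(Z_i)_{i\in S}$.

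(b) *Screening.* A procedure is applied to the first-half data of group 1, of group 2 and of both pooled. It returns active sets of sizes $d^{(1)}$, $d^{(2)}$ and $d^{(12)}$, with sum $d$. The first two sets define the individual model and the third defines the joint model.

(c) *Testing.* Twice the difference of the maximized second-half log-likelihoods is $\mathrm{LR}$. The p-value is $p=1-\Psi_w(\mathrm{LR})$, where $\Psi_w$ is the distribution function of a sum of independent $\chi^2_1$ variables with weights $w_j$ (Vuong, 1989).

Let $\Pi^{\rm ind}$ and $\Pi^{\rm joint}$ be the orthogonal projections of $L^2(P_1)\oplus L^2(P_2)$ onto the spans of the two models' scores. The non-zero weights of SM are the non-zero eigenvalues of $M=\Pi^{\rm ind}-\Pi^{\rm joint}$. We call $\tau^2=\sum_j w_j^2$ the effective dimension.

### 2.3. Aggregation rules

Independent splits give $p_1,\dots,p_B$, with normal scores $T_b=\bar\Phi^{-1}(p_b)$. We drop the subscript when discussing a single split.

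A *monotone rule* rejects when $(T_1,\dots,T_B)\in R$, where $R$ is a non-empty Borel set that is closed under increasing coordinates. Quantiles, averages and the rule of Meinshausen *et al.* (2009) are examples. We write $\gamma_\rho(R)$ for the probability of $R$ under the centred normal law with unit variances and all correlations equal to $\rho$.

## 3. Theory

### 3.1. Set-up and regularity assumptions

Throughout, $H_0$ holds with common parameter $\theta_0$, and $B$ is fixed as $n\to\infty$.

**(A1) Screening.** With probability tending to 1, all three active sets contain the support of $\theta_0$.

**(A2) Regularity.** With probability tending to 1, both selected models satisfy the following, with constants not depending on $n$.

- The log-densities are three times continuously differentiable on a ball of fixed radius about the true value.
- The scores are centred in each group, the information identity holds, and the information matrix has eigenvalues bounded away from 0 and $\infty$.
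- At the true value, first partial derivatives have bounded fourth moments and second partial derivatives have bounded second moments.
- Each third partial derivative is dominated on the ball by a function with bounded second moment.

The estimators are local maximizers within $O_P\{\sqrt{d/n}\}$ of the true value, as in proposition 1 of SM.

**(A3) Dimension.** In probability, $\tau\to\infty$ and $d^6/(n\tau^2)\to0$.

Assumption (A2) is of the type used by Fan and Peng (2004) and by SM. When $\tau^2\asymp d$, assumption (A3) says that $d\to\infty$ and $d^5/n\to0$, which is SM's rate. This is automatic for a common covariate law, since then $d/3\le\tau^2\le d$ (Appendix B).

Our upper bound uses only the following consequence of these assumptions. Write $E'=E(\cdot|\mathcal F)$, and let $i$ and $j$ range outside $S$.

**Condition (Q).** There are $\mathcal F$-measurable square integrable kernels $h_{ij}$, centred in each argument, with $h_{ji}(z',z)=h_{ij}(z,z')$ and $h_{ii}=0$, such that

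$$T=\sum_{i<j}h_{ij}(Z_i,Z_j)+o_P(1).$$

If $\mathcal H$ is the integral operator with blocks $h_{ij}$, then in probability

$$\sum_{i<j}E'h_{ij}^2\to1,\qquad \Delta:=\sum_iE'\Big(\sum_jh_{ij}^2\Big)^2\to0,\qquad \|\mathcal H\|_{\rm op}\to0.$$

Conditions of this form are standard for asymptotic normality of one degenerate U-statistic (Hall, 1984; de Jong, 1987). They do not restrict how the kernels vary with the first half.

**Proposition 1.** Assumptions (A1)–(A3) imply condition (Q).

The proof is in Appendix B.

### 3.2. Main results

**Theorem 1.** Under condition (Q), the vector $(T_1,\dots,T_B)$ is tight, and each of its subsequential limits in distribution has the form

$$\sqrt{3/7}\,U+\sqrt{4/7}\,\epsilon.\tag{2}$$

Here $\epsilon\sim N(0,I_B)$ is independent of $U$, and each coordinate of $U$ is standard normal.

The proof is in Appendix A. The vector $U$ need not be jointly normal.

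Define the worst-case size of a rule by

$$\operatorname{size}(R)=\sup\ \limsup_{n\to\infty}P\{(T_1,\dots,T_B)\in R\}.$$

The supremum is over all sequences of models, null distributions and screening procedures satisfying (A1)–(A3). Let $\operatorname{size}_=(R)$ be the same supremum restricted to $P_1=P_2$.

**Theorem 2.**

(i) For every monotone rule, with $\gamma=\gamma_{3/7}(R)$,
$$\frac{c_B\,\gamma}{\{\log(e/\gamma)\}^{(B+1)/2}}\le\operatorname{size}(R)\le B\gamma .$$

(ii) There is an absolute constant $C$ such that, for all $B$ and all $\alpha\le1/2$,
$$\operatorname{size}\{\operatorname{median}(p_1,\dots,p_B)\le\alpha\}\ge\alpha^{7/3}\exp\big\{-C\sqrt{\log(1/\alpha)}\big\}.$$

(iii) For every monotone rule, with $\gamma=\gamma_{1/3}(R)$,
$$\operatorname{size}_=(R)\ge \frac{c_B\,\gamma}{\{\log(e/\gamma)\}^{B+1/2}}.$$

*Proof of the upper bound.* Each line parallel to $\mathbf 1=(1,\dots,1)$ meets the boundary of $R$ at most once, so that boundary is Lebesgue null. The vector (2) has a density, so it suffices to bound its probability of lying in $R$.

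If it lies in $R$, then so does $\sqrt{3/7}\,U_b\mathbf 1+\sqrt{4/7}\,\epsilon$ for the index $b$ that maximizes $U_b$. For each fixed $b$ the latter event has probability $\gamma_{3/7}(R)$. A union bound finishes the proof. ∎

The lower bounds are proved in Section 4.

### 3.3. Quantiles and averages

Let $v_k=(3k+4)/(7k)$. This is the variance of the mean of $k$ coordinates under $\gamma_{3/7}$.

**Corollary 1.** Let $p_{(k)}$ be the $k$th smallest p-value. For fixed $k\le B$, as $\alpha\to0$,
$$\operatorname{size}\{p_{(k)}\le\alpha\}=\alpha^{7k/(3k+4)+o(1)}.$$

*Proof.* Rejection implies that some $k$ scores have mean at least $z_\alpha$, so $\gamma_{3/7}(R)\le\binom Bk\bar\Phi(z_\alpha/\sqrt{v_k})$. Integrating the density of $k$ coordinates over $[z_\alpha,z_\alpha+1]^k$ gives $\gamma_{3/7}(R)\ge\exp\{-z_\alpha^2/(2v_k)-O(z_\alpha)\}$. Now apply theorem 2(i). ∎

With $k=\lfloor B/2\rfloor+1$, the median lies between $p_{(k)}/2$ and $p_{(k)}$, so it has the same exponent. For SM's choices $B=25$ and $B=50$, the exponents are about 2.12 and 2.22.

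Theorem 1 also gives a rule for use at ordinary levels.

**Corollary 2.** For every $\alpha\in(0,1)$, the rule that rejects when
$$\bar T:=\frac1B\sum_{b=1}^BT_b\ge\sqrt{v_B}\,\frac{\phi(z_\alpha)}{\alpha}\tag{3}$$
has worst-case size at most $\alpha$. If the threshold is multiplied by a constant less than 1, this fails for all sufficiently small $\alpha$.

*Proof.* Let $N$ be standard normal. Under the limit (2), Jensen's inequality over the coordinates of $U$ gives
$$E(\bar T/\sqrt{v_B}-z_\alpha)_+\le E(N-z_\alpha)_+=\phi(z_\alpha)-\alpha z_\alpha .$$
Markov's inequality gives the first claim. The second follows from theorem 2(i), because $\phi(z_\alpha)/\alpha\sim\sqrt{2\log(1/\alpha)}$. ∎

For $B=50$ and $\alpha=0.05$, the threshold in (3) is 1.37. The same argument without theorem 1 gives 2.06, and a single split requires 1.645.

## 4. Examples: least favourable screening in differential regression

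### 4.1. Selection among Gaussian blocks

Both examples reduce to the following experiment. Fix $\lambda,\rho\in(0,1)$, on which constants in this subsection may depend. For $k\le K$ and $b\le B$, take independent standard normal variables $G_k,E_{kb},\epsilon_{kb}$, and set

$$A_{kb}=\sqrt\lambda\,G_k+\sqrt{1-\lambda}\,E_{kb},\qquad U_{kb}=\sqrt{1-\lambda}\,G_k-\sqrt\lambda\,E_{kb},$$
$$C_{kb}=\sqrt\rho\,U_{kb}+\sqrt{1-\rho}\,\epsilon_{kb}.$$

Each pair $(A_{kb},C_{kb})$ is $N(0,I_2)$. Within a block $k$, pairs from different splits have cross-covariance $vv^{\rm T}$, where

$$v=\big(\sqrt\lambda,\ \sqrt{\rho(1-\lambda)}\big)^{\rm T}.\tag{4}$$

Split $b$ selects $k(b)=\arg\max_kA_{kb}$ and reports $T_b^*=C_{k(b)b}$. With $U_b^*=U_{k(b)b}$, we have $T^*=\sqrt\rho\,U^*+\sqrt{1-\rho}\,\epsilon$, where $\epsilon\sim N(0,I_B)$ is independent of $U^*$.

**Lemma 1.**

(i) For each $u\ge1/2$ there is a $K$ such that $P(\min_bU_b^*\ge u)\ge c_Bu^{-B}\phi(u)$.

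(ii) For each $t\ge0$ there is a $K$ such that, for every $B$,
$$P(T_b^*\ge t\text{ for more than half of the }b)\ge\exp\{-t^2/(2\rho)-C(1+t)\}.$$

*Proof.* For $u\ge1/2$ and $0<s\le3$, put $g=(u+s)/\sqrt{1-\lambda}$ and $a=\sqrt\lambda\,g-s$. If $G_k\ge g$ and $|E_{kb}|\le s$, then $A_{kb}\ge a$ and $U_{kb}\ge u$.

We have $g^2-a^2=u^2+2us+2s\sqrt\lambda\,g$, and $\bar\Phi(x)\asymp\phi(x)/(4+x)$ for $x\ge-3$. Hence
$$\bar\Phi(g)/\bar\Phi(a)\ge c\exp(-u^2/2-Cus).\tag{5}$$

For (i), take $s=1/u$ and $K=\lceil1/\{2B\bar\Phi(a)\}\rceil$. For each $k$, consider the event that $G_k\ge g$, that $|E_{kb}|\le s$ for all $b$, and that $A_{lb}<a$ for all $l\ne k$ and all $b$. The three requirements are independent, and the last has probability at least $1/2$. On this event every split selects $k$, so the $K$ events are disjoint. Their total probability is at least $c_Bu^{-B}\bar\Phi(g)/\bar\Phi(a)$, and (5) applies.

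For (ii), take $s=3$, $u=(t+3)/\sqrt\rho$ and $K=\lceil1/\{20\bar\Phi(a)\}\rceil$. Call split $b$ good for $k$ if $|E_{kb}|\le3$, $\epsilon_{kb}\ge-3$ and $\max_{l\ne k}A_{lb}<a$. This fails with probability less than 0.1. By Markov's inequality, more than half of the splits are good with probability at least 0.8, independently of $G_k$.

If also $G_k\ge g$, each good split selects $k$ and has $T_b^*\ge t$. These events are again disjoint in $k$. Their total probability is at least $0.04\,\bar\Phi(g)/\bar\Phi(a)$, and (5) applies. ∎

To pass to a general monotone rule, let $\pi(u)=P(\sqrt\rho\,u\mathbf 1+\sqrt{1-\rho}\,\epsilon\in R)$. This function is non-decreasing, and $\int\pi\phi=\gamma:=\gamma_\rho(R)$. Put $\ell=2+\sqrt{2\log(1/\gamma)}$. The integral over $(\ell,\infty)$ is at most $\gamma/2$, and that over $(-\infty,1)$ is at most $\pi(1)\le5\pi(1)\phi(1)$. Hence
$$\pi(u)\phi(u)\ge\frac{\gamma}{2(\ell+4)}\quad\text{for some }u\in[1,\ell].\tag{6}$$
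For this $u$, lemma 1(i) provides a $K$ such that
$$P(T^*\in R)\ge P(\min_bU_b^*\ge u)\,\pi(u)\ge c_B\,\gamma\,\ell^{-B-1}.\tag{7}$$

### 4.2. A non-nested example: lower bounds (i) and (ii)

We realize the experiment with $\lambda=1/8$ and $\rho=3/7$. The model is $Y=X\beta+\varepsilon$, with $\varepsilon\sim N(0,1)$ of known variance and $\beta=0$ in both groups. A complex variable is called standard if its real and imaginary parts are independent $N(0,1)$.

*Design.* Let $\xi:\mathbb C\to\mathbb C\setminus\{0\}$ take finitely many values and be continuous almost everywhere. Later it will approximate the identity. Choose $\sigma>0$ with $\sigma|\xi|\le2$. Every complex number of modulus at most 2 is a difference of two numbers of modulus 1. There are therefore unit complex numbers $a_1(x)$ and $a_2(x)$, depending only on $\xi(x)$, with
$$a_1(x)^2-a_2(x)^2=\sigma\xi(x).$$
Let $\Omega$ be the finite set of their values, together with $1$ and $-\mathrm i$.

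Covariates are indexed by $(k,j,a)$, with $k\le K$, $j\le J$ and $a\in\Omega$. For each observation, draw independent standard complex $\zeta_{kj}$ and standard real $\zeta'_{kja}$. With $0<\eta_n\to0$, set
$$X_{k,j,a}=\operatorname{Re}(a\zeta_{kj})+\eta_n\zeta'_{kja}\ \text{ in group 1},\qquad X_{k,j,a}=\eta_n\zeta'_{kja}\ \text{ in group 2}.$$
Covariates that are never selected can be appended to make the ambient dimension as large as desired.

*Screening.* Given a data set, return the empty set if the first covariate has sample second moment below $1/4$. Otherwise, summing over its rows, compute
$$x_{kj}=n^{-1/2}\sum(X_{k,j,1}+\mathrm iX_{k,j,-\mathrm i})Y,\qquad \hat k=\arg\max_k\sum_j\operatorname{Re}(x_{kj}^3).$$
If the data set has $n$ rows, return $\{(\hat k,j,a_1(x_{\hat kj})):j\le J\}$. If it has $2n$ rows, return the same set with $a_2$ in place of $a_1$.

Assumption (A1) is trivial. Assumption (A2) holds because the log-likelihood is quadratic, the covariates are Gaussian and the information matrices are $(1+\eta_n^2)I$ and $(1+2\eta_n^2)I$, with probability tending to 1.

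*The limit as $n\to\infty$.* Keep $K$, $J$ and $\xi$ fixed. With probability tending to 1, group 2 returns the empty set, while group 1 and the pooled data give the same $\hat k$ and the same values $\xi(x_{kj})$.

The sign vectors of independent splits are asymptotically orthogonal. By the central limit theorem, the sums $n^{-1/2}\sum\zeta_{kj}Y$ over the two halves of group 1 converge jointly to
$$x_{kjb}=(z_{kj}+w_{kjb})/\sqrt2,\qquad y_{kjb}=(z_{kj}-w_{kjb})/\sqrt2,$$
where all $z_{kj}$ and $w_{kjb}$ are independent and standard complex. Suppressing $\hat k$ and $b$, the statistic $\mathrm{LR}$ converges to
$$\sum_j\Big[\{\operatorname{Re}(a_1(x_j)y_j)\}^2-\{\operatorname{Re}(a_2(x_j)y_j)\}^2\Big]=\frac\sigma2\sum_j\operatorname{Re}\{\xi(x_j)y_j^2\}.$$
The weights converge to $\pm\sigma|\xi(x_j)|/2$. They sum to 0, and $\tau^2\asymp d=2J$. The standardized statistic converges to
$$\frac{\sum_j\operatorname{Re}\{\xi(x_j)y_j^2\}}{2\{\sum_j|\xi(x_j)|^2\}^{1/2}}.\tag{8}$$

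*The limit as $J\to\infty$.* The normalized selection criteria and the statistics (8), over all blocks and splits, have a joint normal limit. As $E|\xi(x)-x|^2\to0$, its covariance tends to that of
$$(24J)^{-1/2}\sum_j\operatorname{Re}(x_{kjb}^3),\qquad(8J)^{-1/2}\sum_j\operatorname{Re}(x_{kjb}y_{kjb}^2).\tag{9}$$
For a single split, these two variables have variance 1 and are uncorrelated.

Different splits are independent given the $z_{kj}$. Since $Ew^m=0$ for $m\ge1$,
$$E(x^3|z)=E(xy^2|z)=z^3/\sqrt8 .$$
Also $E\{\operatorname{Re}(z^3)\}^2=24$. The cross-covariance of (9) between splits is therefore $vv^{\rm T}$, with $v=(\sqrt{1/8},\sqrt{3/8})^{\rm T}$. This is (4) with $\lambda=1/8$ and $\rho=3/7$.

*Conclusion.* For fixed $K$ and $\xi$, a diagonal argument gives $J=J_n\to\infty$ so slowly that the iterated limit is preserved and (A3) holds. The normal scores differ from the standardized statistics by $o_P(1)$ (Appendix B). As $\xi$ approaches the identity, their limit law converges weakly to that of $T^*$, since the maximizing block is almost surely unique.

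The vector $T^*$ has a density, so $\operatorname{size}(R)\ge P(T^*\in R)$ for every $K$. Now (7) gives the lower bound in theorem 2(i). Lemma 1(ii) with $t=z_\alpha$, together with $\exp(-z_\alpha^2/2)\ge\alpha$, gives theorem 2(ii). ∎

### 4.3. A common covariate law: lower bound (iii)

Use the same regression model, with $K$ blocks of $J$ independent $N(0,1)$ covariates in both groups. On $n$ rows, screening returns the block that maximizes $\sum_jx_{kj}^2$, where $x_{kj}=n^{-1/2}\sum X_{kj}Y$. On $2n$ rows it returns the empty set. All $2J$ weights equal 1.

Take limits as before, now with real $x$, $y$ and $z$. Since
$$E(x^2-1|z)=E(y^2-1|z)=(z^2-1)/2,$$
each group yields the experiment of Section 4.1 with $v=(1/2,1/2)^{\rm T}$. That is, $\lambda=1/4$ and $\rho=1/3$.

The limit of $(T_b)$ is the sum of two independent copies of $T^*$, divided by $\sqrt2$. By lemma 1(i), for $u\ge1$ and a suitable $K$, both copies of $\min_bU_b^*$ are at least $u/\sqrt2$ with probability at least $c_Bu^{-2B}\phi(u)$. Combining this with (6) proves theorem 2(iii). ∎

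## 5. Discussion

Under (A1)–(A3), aggregation can be improved by a power of $\alpha$ for every screening procedure, and we have found the best power. Divergence of $\tau$ is needed. With one fixed $\chi^2_1$ test, the underlying normal variables have correlation $1/2$ across splits. The event $p_{(k)}\le\alpha$ then has limiting probability at least $\alpha^{2k/(k+1)+o(1)}$, which exceeds the rate in corollary 1 for $k\ge2$.

Our screening procedures were built to be least favourable, and a particular method such as the lasso may allow larger gains. For a common covariate law we have not found the exact exponent of $p_{(k)}$. Theorem 2 places it between $7k/(3k+4)$ and $3k/(k+2)$.

All limits take $n\to\infty$ before $\alpha\to0$, and the proof gives no rate in $n$. We have not treated the permutation version of the test.

## Appendix A: Proof of theorem 1

We first treat data on a finite alphabet, and then reduce the general case to it.

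### A.1. Homogeneous sums

Fix $q\ge2$, and let $\omega_1,\dots,\omega_{4n}$ be independent and uniform on $\{1,\dots,q\}$. Write $F=\sum_AF_A$ for the Hoeffding decomposition. The degree of $F$ is the largest $|A|$ that occurs, and $\operatorname{Inf}_i(F)=\sum_{A\ni i}EF_A^2$.

Take an orthonormal basis $e_1,\dots,e_{q-1}$ of the centred functions on the alphabet, and put $x_{(i,a)}=e_a(\omega_i)$. A *homogeneous sum of order $m\ge1$* is
$$F=\sum f(u_1,\dots,u_m)\,x_{u_1}\cdots x_{u_m},$$
where $f$ is symmetric and vanishes whenever two arguments share an index $i$.

For $m=1$, let $\kappa(F)=\max|f|$. For $m\ge2$, let $\kappa(F)$ be the largest operator norm of a *flattening* of $f$. A flattening is the matrix with $s$ arguments indexing rows and $m-s$ indexing columns, where $1\le s<m$. Bounding row norms by the operator norm gives $\operatorname{Inf}_i(F)\le m\,m!\,q\,\kappa(F)^2$.

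A sequence of homogeneous sums of fixed order is *diffuse* if it is bounded in $L^2$ and $\kappa\to0$. We use three known facts.

**(F1)** For degree at most $m$ and finite $s\ge2$, $\|F\|_s\le C(m,q,s)\|F\|_2$ (Mossel *et al.*, 2010, section 3).

**(F2)** Finitely many diffuse sequences with converging covariances converge jointly to a centred normal vector, with all moments. This remains true if any of the vectors $(x_{(i,a)})_a$ are replaced by independent standard normal vectors.

For normal inputs, the contraction norms of $f$ are at most $\kappa(F)\|f\|$, so (F2) follows from Nualart and Peccati (2005) and Peccati and Tudor (2005). Since the influences vanish, the invariance principle of Mossel *et al.* (2010) transfers it to the other inputs. Moments converge by hypercontractivity.

**(F3)** For normal inputs and $m\ge2$, $EF^4\ge3(EF^2)^2+\kappa(F)^4$.

This follows from the formula for the fourth cumulant as a sum of squared contraction norms (Nourdin and Peccati, 2012, lemma 5.2.4).

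### A.2. Two lemmas

The first lemma is a version of the decompositions of De and Servedio (2014) and Herry *et al.* (2024). We prove it in the form that we need. Call a sequence *local* if it is uniformly bounded and each member depends on a single $\omega_i$.

**Lemma 2.** Let $F_n$ have bounded degree and bounded $L^2$ norm, and let $\delta>0$. Along a subsequence, there are finite vectors $G$ of diffuse sequences and $L$ of local sequences, and a fixed polynomial $\mathcal P$, such that
$$E(G_kG_l)\to 1\{k=l\},\qquad\|F_n-\mathcal P(G,L)\|_2\le\delta .$$

*Proof.* Take all limits, including those defining diffuseness, along a free ultrafilter. Let $\mathbb V_m$ consist of the $L^2$-bounded sequences of degree at most $m$, modulo null sequences, with inner product $\lim E(F_nF_n')$. As an ultraproduct of Hilbert spaces, it is a Hilbert space. By (F1), multiplication $\mathbb V_s\times\mathbb V_t\to\mathbb V_{s+t}$ is continuous.

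Assign order 1 to local sequences. Let $\mathbb A_m$ be spanned by the constants and by products of diffuse and local sequences of total order at most $m$. We show by induction that $\mathbb A_m$ is dense in $\mathbb V_m$. The case $m=0$ is trivial.

Let $F\in\mathbb V_m$ be orthogonal to $\mathbb A_m$. By induction it is orthogonal to $\mathbb V_{m-1}$, so we may take it to be homogeneous of order $m$. If $m=1$, orthogonality to local sequences gives $\kappa(F)\to0$.

If $m\ge2$, induction and continuity show that $F$ is orthogonal to $F'F''$ whenever $F'\in\mathbb V_s$, $F''\in\mathbb V_{m-s}$ and $1\le s<m$. Let $f'$ and $f''$ be leading unit singular vectors of the corresponding flattening, taken as 0 if it vanishes. They lie in the ranges of that matrix and its transpose. They are therefore symmetric, vanish on repeated indices, and define homogeneous sums $F'$ and $F''$.

Terms of $F'F''$ with a repeated index have degree less than $m$. Hence
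$$E(FF'F'')=m!\,\langle f,f'\otimes f''\rangle,$$
which is $m!$ times the norm of the flattening. So again $\kappa(F)\to0$.

In both cases $F$ is diffuse. It then belongs to $\mathbb A_m$, and so $F=0$. This proves density.

Finally, pass to an ordinary subsequence along which the finitely many relevant limits hold. A fixed linear change within each order, discarding null sequences, makes the $G_k$ asymptotically orthonormal. ∎

**Lemma 3.** Let $S=S_n$ be non-random and let $j\ge1$. Let $F$ be a fixed linear combination of diffuse sequences, every term of which has exactly $j$ indices outside $S$. Given $\omega_S$, regard $F$ as a homogeneous sum $F^\circ$ of order $j$. Then, in probability,
$$E(F^2|\omega_S)-EF^2\to0,\qquad\kappa(F^\circ)\to0 .$$

*Proof.* Replace the inputs outside $S$ by normal ones. This leaves $\nu=E(F^2|\omega_S)$ unchanged. By (F2), $EF^4-3(E\nu)^2\to0$.

For $j\ge2$, (F3) bounds this difference below by $3\operatorname{var}(\nu)+E\kappa(F^\circ)^4$, which gives both claims.

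For $j=1$, the difference equals $3\operatorname{var}(\nu)$. Writing $F=\sum_uc_u(\omega_S)x_u$, (F1) gives
$$E\sum_uc_u^4\le C\sum_u(Ec_u^2)^2\le C\max_i\operatorname{Inf}_i(F)\,EF^2\to0.\qquad∎$$

### A.3. The finite alphabet case

Let $\psi(t)=\sum_la_le^{\mathrm is_lt}$ be a non-negative finite trigonometric sum, and put
$$\chi(t)=\sum_la_l\,e^{2s_l^2/7}e^{\mathrm is_lt}.$$
The function $\chi$ is real, bounded and Lipschitz, and its convolution with $N(0,4/7)$ is $\psi$. Therefore
$$\chi\text{ has non-negative mean under every normal law with variance at least }4/7.\tag{10}$$

**Proposition 2.** Draw a split independently of $\omega$. Suppose that, given the split and $\omega_S$, the variable $V$ is a homogeneous sum of order 2 in the remaining coordinates. Suppose that it has conditional variance 1, and that $\kappa(V)\le\kappa_n$ for a non-random sequence $\kappa_n\to0$. Then the negative part of $g=E\{\chi(V)|\omega\}$ satisfies $Eg_-^2\to0$.

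*Proof.*

*Step 1: $g$ is close to a function of bounded degree.* Let $\operatorname{var}_i$ denote variance over $\omega_i$ alone. For a fixed split,
$$\sum_A|A\setminus S|\,\|\chi(V)_A\|_2^2=\sum_{i\notin S}E\operatorname{var}_i\chi(V)\le\|\chi'\|_\infty^2\sum_{i\notin S}E\operatorname{var}_iV=2\|\chi'\|_\infty^2 .$$
The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, theorem 4). Applying this in each group gives $E(1+|A\setminus S|)^{-1}\le2/(1+|A|)$.

The component $g_A$ is the average of $\chi(V)_A$ over splits. By the Cauchy–Schwarz inequality,
$$\sum_A(1+|A|)\|g_A\|_2^2\le2\|\chi\|_\infty^2+4\|\chi'\|_\infty^2 .$$
Thus the part of $g$ above degree $m$ has squared norm $O(1/m)$, uniformly in $n$.

*Step 2: reduction to finitely many components.* Suppose that $Eg_-^2\ge\delta>0$ along a subsequence. By step 1 and lemma 2, along a further subsequence,
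$$\|g-\mathcal P(G,L)\|_2\le\delta/(2\|\chi\|_\infty).$$
The function $\varphi=\min(\mathcal P_-,\|\chi\|_\infty)$ is bounded, continuous and non-negative, and $\|\varphi(G,L)-g_-\|_2$ obeys the same bound. Hence
$$E\{\varphi(G,L)\chi(V)\}=E\{\varphi(G,L)\,g\}\le-\delta/2.\tag{11}$$
We shall contradict this.

Let $\Gamma$ be the set, of bounded size, of indices on which $L$ depends. Delete from each $G_k$ the terms that involve $\Gamma$, and from $V$ the terms that involve $\Gamma\setminus S$. The influences vanish, so the left-hand side of (11) changes by $o(1)$. Deletion does not increase $\kappa$. Let $\mathcal G$ be generated by the split and $\omega_{S\cup\Gamma}$.

*Step 3: splitting the components.* Let $G_k$ have order $m_k$, and let $G_k^{(j)}$ collect its terms with exactly $j$ indices outside $S$. Its array is a sum of $\binom{m_k}j$ restrictions of the original array to product sets. Hence $G_k^{(j)}$ is diffuse, uniformly in $S$.

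With $c_A=E(G_{k,A}G_{l,A})$,
$$E(G_k^{(j)}G_l^{(j)}|S)=\sum_Ac_A1\{|A\setminus S|=j\}.$$
Here $\sum_A|c_A|$ is bounded, and the mean over $S$ tends to $1\{k=l\}\binom{m_k}j2^{-m_k}$. The variance over $S$ tends to 0. Indeed, indicators for disjoint sets have covariance $O(1/n)$, and intersecting sets contribute at most $\sum_i(\sum_{A\ni i}|c_A|)^2\to0$.

Lemma 3 holds for every sequence $S_n$, and hence for random $S$. By polarization, for $j\ge1$,
$$E(G_k^{(j)}G_l^{(j)}|\mathcal G)\to1\{k=l\}\binom{m_k}j2^{-m_k}\tag{12}$$
in probability. The conditional values of $\kappa$ also tend to 0 in probability. Components with different $j$ are conditionally orthogonal.

*Step 4: the conditional limit.* Put $G_k^+=G_k-G_k^{(0)}$ and
$$\beta_k=E(VG_k^+|\mathcal G)=E(VG_k^{(2)}|\mathcal G).$$
The $\mathcal G$-measurable vector $(G^{(0)},L,\beta)$ is tight. By (11), $E\{\varphi(G,L)\chi(V)|\mathcal G\}\le-\delta/4$ with probability bounded away from 0.

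We can therefore choose values of the conditioning variables, along a subsequence, for which this inequality holds, the limits in step 3 hold, and $(G^{(0)},L,\beta)$ converges. By (F2), the conditional law of $(G^+,V)$ then has a normal limit. In this limit $V$ has variance 1, and the $G_k^+$ are independent with variances $1-2^{-m_k}$.

We have $\beta_k=0$ if $m_k=1$. By (12) and Bessel's inequality, in the limit
$$\sum_{k:\,m_k\ge2}\frac{\beta_k^2}{\binom{m_k}22^{-m_k}}\le1.$$
The variance of $V$ explained by $G^+$ is thus
$$\sum_k\frac{\beta_k^2}{1-2^{-m_k}}\le\max_{m\ge2}\frac{\binom m2}{2^m-1}=\frac37 .$$
For the last equality, the ratio is $1/3$ at $m=2$, is $3/7$ at $m=3$, and decreases thereafter.

So, in the limit, $V$ given $G^+$ is normal with variance at least $4/7$. By (10) and $\varphi\ge0$, the limiting mean of $\varphi(G^{(0)}+G^+,L)\chi(V)$ is non-negative. This is a contradiction. ∎

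### A.4. General data

Draw $q$ independent copies $Z_{i,1},\dots,Z_{i,q}$ of each observation, and realize the data as $Z_i=Z_{i,\omega_i}$. For $i,j\notin S$, let $\tilde h_{ij}(a,b)$ be the table $h_{ij}(Z_{i,a},Z_{j,b})$ after centring its rows and columns. Put
$$\tilde V=\sum_{i<j}\tilde h_{ij}(\omega_i,\omega_j).$$
Given the copies, the split and $\omega_S$, this is a homogeneous sum of order 2. Its variance is $\tilde\nu=\sum_{i<j}s_{ij}$, where $s_{ij}=q^{-2}\sum_{a,b}\tilde h_{ij}(a,b)^2$.

By degeneracy, the entries of the original tables for $i<j$ are uncorrelated given $\mathcal F$. Consequently
$$E'\tilde\nu=(1-1/q)^2\sum_{i<j}E'h_{ij}^2,\qquad E'\Big(\sum_{i<j}h_{ij}-\tilde V\Big)^2=\{1-(1-1/q)^2\}\sum_{i<j}E'h_{ij}^2 .$$
The $s_{ij}$ for disjoint pairs are conditionally independent, and centring reduces sums of squares. By Jensen's inequality,
$$\operatorname{var}(\tilde\nu|\mathcal F)\le\sum_iE'\Big(\sum_js_{ij}\Big)^2\le\Delta .$$
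Hence $\tilde\nu\to(1-1/q)^2$ in probability.

Let $H$ be the matrix with entries $h_{ij}(Z_{i,a},Z_{j,b})/q$. The array of $\tilde V$ is half of a compression of $H$, so $\kappa(\tilde V)^4\le\|H^2\|_F^2$.

By the Cauchy–Schwarz inequality, the diagonal blocks of $H^2$ contribute at most $\Delta$ to $E'\|H^2\|_F^2$. For a block $(i,k)$ with $i\ne k$, condition on the copies of $Z_i$ and $Z_k$, and separate the mean and variance of the sum over $j$. This bounds its contribution by $\|(\mathcal H^2)_{ik}\|_{\rm HS}^2+\sum_jE'(h_{ij}^2h_{jk}^2)$. Summing,
$$E'\|H^2\|_F^2\le2\Delta+\|\mathcal H\|_{\rm op}^2\|\mathcal H\|_{\rm HS}^2\to0$$
in probability.

Set $V=\tilde V/\sqrt{\tilde\nu}$. Choose $\kappa_n\ge n^{-1/2}$ tending to 0 so slowly that, with probability tending to 1, $V$ is defined and $\kappa(V)\le\kappa_n$. Otherwise redefine $V$ as $n^{-1/2}\sum e_1(\omega_i)e_1(\omega_j)$, summed over a pairing of the second half.

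Given the copies, $V$ satisfies the hypotheses of proposition 2. Moreover,
$$\limsup_nE\min(1,|T-V|)\le3/\sqrt q.\tag{13}$$
By (F2), $V$ converges to $N(0,1)$. Letting $q\to\infty$ in (13) shows that $T$ does too.

Let $\mu_n$ be the conditional law of $T$ given the data. Proposition 2, dominated convergence over the copies and (13) give
$$\limsup_nE\Big(\int\chi\,d\mu_n\Big)_-\le C_\chi/\sqrt q .$$
The left-hand side does not depend on $q$, so it is 0.

Since $T$ is tight, so are the random measures $\mu_n$. Let $\mu$ be a subsequential limit in distribution. Then $\int\chi\,d\mu\ge0$ almost surely. Apply this to $\psi(t)=|\sum_la_le^{\mathrm is_lt}|^2$, for all rational $s_l$ and complex rational $a_l$. By continuity, $\hat\mu(s)e^{2s^2/7}$ is almost surely positive definite, where $\hat\mu$ is the characteristic function of $\mu$.

Given the data, the $T_b$ are independent with law $\mu_n$. Their limiting characteristic function is therefore
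$$E\prod_b\hat\mu(s_b)=e^{-2|s|^2/7}\,E\prod_b\big\{\hat\mu(s_b)e^{2s_b^2/7}\big\}.$$
The last expectation is continuous, positive definite and equal to 1 at the origin. By Bochner's theorem it is the characteristic function of a vector $U$, which gives (2). Each $U_b$ is standard normal because each $T_b$ is so in the limit. ∎

## Appendix B: Proof of proposition 1

Work conditionally on $\mathcal F$, on the event where (A1) and (A2) hold. Since $\tau^2\le d$, assumption (A3) gives $d^5/n\to0$.

For either model, let $\mathcal L$ be the second-half log-likelihood and $\mathcal I$ the information in one observation from each group. Put $D=n^{-1/2}\nabla\mathcal L(\theta_0)=O_P(\sqrt d)$. By (A2), uniformly on the segment from $\theta_0$ to $\hat\theta$,
$$\|n^{-1}\nabla^2\mathcal L+\mathcal I\|_F=O_P\big(d/\sqrt n+d^{3/2}\sqrt{d/n}\big)=O_P(d^2/\sqrt n).$$
Taylor expansion gives $\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}D+O_P(d^{5/2}/\sqrt n)$, and then
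$$2\{\mathcal L(\hat\theta)-\mathcal L(\theta_0)\}=D^{\rm T}\mathcal I^{-1}D+O_P(d^3/\sqrt n).$$
The remainder is $o_P(\tau)$ by (A3). Writing $M(z,z')$ for the kernel of $M$ and subtracting the two expansions,
$$\mathrm{LR}=n^{-1}\sum_{i,j\notin S}M(Z_i,Z_j)+o_P(\tau).$$

If $s$ lists the scores of both models, then $|M(z,z')|\le C|s(z)||s(z')|$ and $E'|s|^4\le Cd^2$. The diagonal part of the sum has mean $\sum_jw_j$ and variance $O(d^2/n)$. Hence
$$\frac{\mathrm{LR}-\sum_jw_j}{\sqrt2\,\tau}=\sum_{i<j}h_{ij}+o_P(1),\qquad h_{ij}=\frac{\sqrt2\,M(Z_i,Z_j)}{n\tau}.\tag{14}$$

We check the three limits in condition (Q).

- Since $\|M\|_{\rm HS}^2=\tau^2$, the sum $\sum_{i<j}E'h_{ij}^2$ lies in $[1-1/n,1]$.
- The moment bound gives $\Delta\le Cd^4/(n\tau^4)\to0$.
- With its diagonal blocks restored, $\mathcal H$ has norm at most $\sqrt2/\tau$. Removing them at most doubles the norm.

Since $|w_j|\le1$ and $\tau\to\infty$, the standardized form of $\Psi_w$ converges uniformly to the normal distribution function (SM, proposition 2). Thus $T$ differs from (14) by $o_P(1)$, and condition (Q) holds. ∎

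Finally, suppose that $P_1=P_2$. Let $\Pi_1$, $\Pi_2$ and $\Pi_{12}$ project $L^2(P_1)$ onto the scores of the three active sets. Then
$$\tau^2=d-\operatorname{tr}(\Pi_1\Pi_{12})-\operatorname{tr}(\Pi_2\Pi_{12}).$$
Since $\operatorname{tr}(\Pi_r\Pi_{12})\le\min(d^{(r)},d^{(12)})\le(2d^{(r)}+d^{(12)})/3$, we obtain $\tau^2\ge d/3$, as stated in Section 3.1.
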